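\documentclass[a4paper,11pt,DIV=12,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tT}{\mathrm{T}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\TV}{TV}

\title{A Short Proof of a Convergence Theorem\\ for Second Order Denoising of Cyclic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Images with values on the circle $\mathbb S^1$ can be denoised by minimizing a
nonconvex functional $J$ made of a quadratic data term and of first and second
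order cyclic differences. Bergmann, Laus, Steidl and Weinmann showed that a
cyclic proximal point algorithm converges to a global minimizer of $J$ if the
data are dense and the regularization and step size parameters are small.

We give a short, self-contained proof of their theorem. It rests on the
observation that the proximal step for the data term compensates for the drift
caused by all other steps of a cycle. The iterates therefore never leave a ball
around the data $f$ on which every summand of $J$ is convex. No unwrapping of
the whole image, no formulas for the proximal mappings and no Lipschitz constants
are needed. The proof works under weaker hypotheses: it suffices that
$d_\infty(f)+5\sqrt{J(f)}\le\frac\pi2$, where $d_\infty(f)$ is the largest
distance between the values of neighboring pixels, and that the step sizes lie
in $[0,1]$, tend to zero and are not summable.
\end{abstract}

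\section{Introduction}\label{sec:intro}

Total variation (TV) regularization~\cite{ROF92} removes noise from an image
without blurring its edges, and second order differences are often added to it
in order to suppress staircasing. If the pixel values are angles, for example
interferometric phases or hues, then they lie on the circle $\mathbb S^1$ and
the resulting functionals are not convex. Cremers and Strekalovskiy~\cite{CS13}
treated the first order model by convex relaxation. Weinmann, Demaret and
Storath~\cite{WDS14} proposed a cyclic proximal point algorithm (CPPA) for TV
functionals on manifolds. For convex summands, the convergence of the CPPA was
established by Bertsekas~\cite{Ber11} in Euclidean spaces and by
Ba\v{c}\'ak~\cite{Bac14} in Hadamard spaces. Neither setting includes the circle.

Bergmann, Laus, Steidl and Weinmann~\cite{BLSW14} introduced second order
differences on $\mathbb S^1$ and applied the CPPA to the corresponding denoising
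functional $J$. Their main theorem, \cite[Theorem~4.10]{BLSW14}, gives
convergence to a global minimizer under smallness conditions which we recall in
Corollary~\ref{cor:blsw}. Its proof unwraps the data to a real-valued image,
matches the minimizers of the two problems, bounds a real-valued run of the CPPA
and transfers this run back to the circle. This takes six lemmas, closed
formulas for the differences and the proximal mappings, and the convergence
theorem of~\cite{Bac14}. Bergmann and Weinmann~\cite{BW16} extended the analysis
to inpainting and to data in $(\mathbb S^1)^m\times\R^n$. There are also general
convergence results for the CPPA in Alexandrov spaces~\cite{OP15} and for
prox-convex summands~\cite{BLT26}. Their proximal steps minimize over a
prescribed set on which the summands have the required convexity. In our problem
every step minimizes over a whole torus, and the difficulty is to show that the
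iterates stay in such a set.

In this paper we show this directly, by measuring the distance of the iterates
to the \emph{data} $f$ instead of their distance to a minimizer. In a cycle with
step size $\lambda$, the step for the data term divides the squared distance to
$f$ by at least $1+\lambda$. All other steps together increase it by at most
$2\lambda J(f)$. If $J(f)$ is small and $\lambda\le1$, the iterates are thus
confined to a small ball around $f$, where the problem is Euclidean and strongly
convex. One inequality for the proximal mapping gives both this confinement and
the convergence. The hypotheses we need are those in the abstract, and they are
implied by the ones in~\cite{BLSW14}.

The new ingredient is the confinement argument in Lemma~\ref{lem:confine},
together with the localization of the proximal step in Lemma~\ref{lem:prox}.
That $J$ is convex near dense data, and that its minimizers can be located by
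comparison with $J(f)$, was already observed in
\cite[Remark~4.4 and Lemma~4.5]{BLSW14}. Inequality~\eqref{eq:three} is standard
for convex functions, cf.~\cite{Ber11,Bac14}, and our concluding recursion
follows the treatment of strongly convex sums by Ohta and
P\'alfia~\cite[Proposition~5.7]{OP15}. We prove everything that we use.

The outline is as follows. Section~\ref{sec:diff} shows that the cyclic
differences are convex near the data, and Section~\ref{sec:prox} treats a single
proximal step. Section~\ref{sec:cpp} describes the algorithm and contains the
convergence theorem. Section~\ref{sec:conclusions} concludes the paper.

\section{Differences of \texorpdfstring{$\mathbb S^1$}{S1}-valued data}\label{sec:diff}

We write $\mathbb S^1=\R/2\pi\Z$ and denote the arc length distance by
$d(s,t):=\min_{k\in\Z}|s-t+2\pi k|$. The space of images
$X:=(\mathbb S^1)^{N\times M}$ carries the metric
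\[
  d(x,y):=\Bigl(\sum_{i,j}d(x_{i,j},y_{i,j})^2\Bigr)^{1/2}.
\]
Let $w\in\Z^n$ be one of the weights
\[
  b_1:=(-1,1)^\tT,\qquad b_2:=(1,-2,1)^\tT,\qquad b_{1,1}:=(-1,1,1,-1)^\tT.
\]
Following~\cite{BLSW14}, the \emph{absolute cyclic difference} of a point of
$(\mathbb S^1)^n$ with representative $z\in\R^n$ is
\begin{equation}\label{eq:diff}
  d(z;w):=\min_{t\in\R}\bigl|\langle[z+t1_n]_{2\pi},w\rangle\bigr|.
\end{equation}
Here $1_n:=(1,\dots,1)^\tT$, and $[\cdot]_{2\pi}$ reduces each component modulo
$2\pi$ to $[-\pi,\pi]$, where both values $\pm\pi$ are admitted for odd multiples
of $\pi$. For $w=b_1$ this is the arc length distance.

The differences are applied to the restriction $x_S$ of an image to a
\emph{stencil} $S$. For $b_1$ and $b_2$, a stencil consists of two,
respectively three, consecutive pixels of a row or column. For $b_{1,1}$ it is a
block $\bigl((i,j),(i+1,j),(i,j+1),(i+1,j+1)\bigr)$.

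Let $f\in X$ be the given data, and let $d_\infty(f)$ be the largest distance
between the values of $f$ at horizontally or vertically neighboring pixels.
Throughout Sections~\ref{sec:diff} and~\ref{sec:prox} we assume that
$\varepsilon\ge0$ satisfies
\begin{equation}\label{eq:dense}
  d_\infty(f)+5\varepsilon\le\frac\pi2,
\end{equation}
and we set
\[
  B:=\{x\in X:\ d(x,f)\le4\varepsilon\}.
\]
Since $4\varepsilon<\frac\pi2$, the map $u\mapsto f+u$ is an isometry from the
Euclidean ball $\{u\in\R^{N\times M}:\|u\|_2\le4\varepsilon\}$ onto $B$. Convex
combinations and convexity on $B$ always refer to the coordinates $u$.

\begin{lemma}\label{lem:convex}
For each weight $w$ and each stencil $S$ belonging to it, the function
$x\mapsto d(x_S;w)$ is convex and continuous on $B$.
\end{lemma}

\begin{proof}
Put $\delta:=d_\infty(f)$. The pixels of $S$ form a path with at most three steps
between neighbors; for a block we take them in the order $2,1,3,4$. Along this
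path choose real representatives $g\in\R^n$ of $f_S$ whose increments have
modulus at most $\delta$. Then $\langle g,w\rangle$ is a signed sum of at most
two increments. As $\|w\|_2\le\sqrt6<\frac52$, the vector $z:=g+u_S$ satisfies,
for $\|u\|_2\le4\varepsilon$,
\[
  |\langle z,w\rangle|\le2\delta+10\varepsilon\le\pi,
  \qquad
  \max z-\min z\le3\delta+8\varepsilon<2\pi.
\]
The entries of $w$ are integers with sum zero, so every inner product
in~\eqref{eq:diff} lies in $\langle z,w\rangle+2\pi\Z$. By the first estimate its
modulus is at least $|\langle z,w\rangle|$. By the second estimate some shift
$z+t1_n$ lies in $(-\pi,\pi)^n$, and this shift gives equality. Hence
$d\bigl((f+u)_S;w\bigr)=|\langle g,w\rangle+\langle u_S,w\rangle|$, which is
convex and continuous in $u$.
\end{proof}

\section{Proximal mappings near the data}\label{sec:prox}

For $G\colon X\to[0,\infty)$ and $\lambda\ge0$, the \emph{proximal mapping} is
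\[
  \prox_{\lambda G}(x):=\argmin_{y\in X}\ \tfrac12d(x,y)^2+\lambda G(y).
\]
The minimum is taken over all of $X$, and in general the minimizer is not unique.
Close to the data, however, a proximal step behaves as in the convex case.

\begin{lemma}\label{lem:prox}
Let $G\colon X\to[0,\infty)$ be convex and continuous on $B$. Let $x\in X$ and
$\lambda\ge0$ satisfy
\begin{equation}\label{eq:admissible}
  d(x,f)^2+2\lambda G(f)\le4\varepsilon^2.
\end{equation}
Then $\hat x:=\prox_{\lambda G}(x)$ exists, is unique and lies in $B$. Moreover,
\begin{equation}\label{eq:three}
  d(\hat x,y)^2+d(\hat x,x)^2+2\lambda G(\hat x)\le d(x,y)^2+2\lambda G(y)
  \qquad\text{for all }y\in B.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(y):=d(x,y)^2+2\lambda G(y)$. By~\eqref{eq:admissible} we have
$d(x,f)\le2\varepsilon$ and $\Phi(f)\le4\varepsilon^2$. If $y\notin B$, then
$d(x,y)>2\varepsilon$ and therefore $\Phi(y)>\Phi(f)$. So the minimizers of
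$\Phi$ on $X$ are those on the compact set $B$, where $\Phi$ is continuous. Let
$\hat x$ be one of them. On $B$, the function $\Phi$ is the squared Euclidean
distance to $x$ plus a convex function. For $y\in B$ and $t\in(0,1)$ this gives
\[
  \Phi(\hat x)\le\Phi\bigl((1-t)\hat x+ty\bigr)
  \le(1-t)\Phi(\hat x)+t\Phi(y)-t(1-t)\,d(\hat x,y)^2.
\]
Subtracting $(1-t)\Phi(\hat x)$, dividing by $t$ and letting $t\to0$, we obtain
$\Phi(\hat x)+d(\hat x,y)^2\le\Phi(y)$. This is~\eqref{eq:three}, and it implies
uniqueness.
\end{proof}

\section{Cyclic proximal point method}\label{sec:cpp}

\subsection{Model and algorithm}

The functional of~\cite{BLSW14} is
\begin{equation}\label{eq:J}
  J(x):=\tfrac12d(x,f)^2+R(x),\qquad R(x):=\sum_S a_S\,d(x_S;w_S).
\end{equation}
The sum runs over all stencils $S$ in the pixel grid, and $w_S$ is the weight
belonging to $S$. The coefficient $a_S\ge0$ equals $\alpha_1$ or $\alpha_2$ for
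the first order differences in the two coordinate directions, $\beta_1$ or
$\beta_2$ for the second order differences, and $\gamma$ for the mixed ones.
Signals are the case $M=1$.

We split $J=\sum_{l=1}^cJ_l$, where $J_1:=\frac12d(\cdot,f)^2$ and
$J_2,\dots,J_c$ arise by distributing the terms of $R$ among $c-1$ groups.
In~\cite{BLSW14} each group consists of disjoint stencils, with $c=15$ for images
and $c=6$ for signals; for us any grouping will do. Given step sizes
$\lambda_k\ge0$, the CPPA is
\begin{equation}\label{eq:cppa}
  x^{(0)}:=f,\qquad
  x^{(k+\frac lc)}:=\prox_{\lambda_kJ_l}\bigl(x^{(k+\frac{l-1}c)}\bigr),
  \qquad l=1,\dots,c,\quad k=0,1,\dots
\end{equation}

\subsection{Convergence}

Under condition~\eqref{eq:dense}, Lemma~\ref{lem:convex} shows that the
nonnegative functions $R,J_1,\dots,J_c$ are convex and continuous on $B$. We
first prove that Lemma~\ref{lem:prox} applies to every step of the algorithm.

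\begin{lemma}\label{lem:confine}
Assume~\eqref{eq:dense}, $J(f)\le\varepsilon^2$ and $\lambda_k\in[0,1]$ for all
$k$. Then every step of~\eqref{eq:cppa} satisfies~\eqref{eq:admissible}, and all
iterates have distance at most $2\varepsilon$ from $f$.
\end{lemma}

\begin{proof}
By induction on $k$ it suffices to consider one cycle $x_0,\dots,x_c$ with step
size $\lambda\in[0,1]$ and $d(x_0,f)\le2\varepsilon$. Put
$s_l:=d(x_{l-1},f)^2+2\lambda J_l(f)$. Condition~\eqref{eq:admissible} for step
$l$ reads $s_l\le4\varepsilon^2$. Whenever it holds, \eqref{eq:three} with $y=f$
yields
\begin{equation}\label{eq:drift}
  d(x_l,f)^2+2\lambda J_l(x_l)\le s_l.
\end{equation}
Since $J_1(f)=0$, we have $s_1\le4\varepsilon^2$, and~\eqref{eq:drift} becomes
$(1+\lambda)\,d(x_1,f)^2\le4\varepsilon^2$. For $l=2,\dots,c$ in turn,
\eqref{eq:drift} for the preceding steps gives
\[
  s_l\le\frac{4\varepsilon^2}{1+\lambda}+2\lambda\sum_{j=2}^lJ_j(f)
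  \le\Bigl(\frac4{1+\lambda}+2\lambda\Bigr)\varepsilon^2\le4\varepsilon^2,
\]
because $4-\frac4{1+\lambda}=\frac{4\lambda}{1+\lambda}\ge2\lambda$.
Thus~\eqref{eq:drift} holds for step $l$ as well, and $d(x_l,f)\le2\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in X$ and $\varepsilon\ge0$ satisfy
$d_\infty(f)+5\varepsilon\le\frac\pi2$ and $J(f)\le\varepsilon^2$. Let
$\lambda_k\in[0,1]$ with $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Then $J$
has a unique global minimizer $x^*$ on $X$, the iterates~\eqref{eq:cppa} are
uniquely determined, and $x^{(k)}\to x^*$.
\end{theorem}

\begin{proof}
Minimizing $J$ means computing $\prox_R(f)$. Since $2R(f)\le2\varepsilon^2$,
Lemma~\ref{lem:prox} applies with $x=f$, $\lambda=1$ and $G=R$. It shows that $J$
has a unique global minimizer $x^*$, that $x^*\in B$, and that
\begin{equation}\label{eq:growth}
  d(x^*,y)^2\le2\bigl(J(y)-J(x^*)\bigr)\qquad\text{for all }y\in B.
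\end{equation}

By Lemma~\ref{lem:confine} the iterates are uniquely determined, lie in $B$ and
satisfy~\eqref{eq:three} at every step. Taking $y=x$ in~\eqref{eq:three}, we see
that the squared length of step $l$ in cycle $k$ is at most
$\lambda_k\max_BJ_l$, which tends to zero. As the $J_l$ are uniformly continuous
on $B$, it follows that
\[
  \eta_k:=\sum_{l=1}^c\Bigl(J_l\bigl(x^{(k)}\bigr)-J_l\bigl(x^{(k+\frac lc)}\bigr)\Bigr)
  \to0\qquad\text{as }k\to\infty.
\]
Now take $y=x^*$ in~\eqref{eq:three}, drop the term $d(\hat x,x)^2$ and sum over
the steps of cycle $k$. With $e_k:=d(x^{(k)},x^*)^2$ and~\eqref{eq:growth} we get
\[
  e_{k+1}\le e_k-2\lambda_k\bigl(J(x^{(k)})-J(x^*)\bigr)+2\lambda_k\eta_k
  \le(1-\lambda_k)e_k+2\lambda_k\eta_k.
\]
Given $\tau>0$, choose $k_0$ such that $2\eta_k\le\tau$ for $k\ge k_0$. For these
$k$ we have $e_{k+1}-\tau\le(1-\lambda_k)(e_k-\tau)$, so that
\[
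  e_{k+1}-\tau\le(e_{k_0}-\tau)\prod_{j=k_0}^k(1-\lambda_j).
\]
The product tends to zero because $\sum_j\lambda_j=\infty$. Hence
$\limsup_ke_k\le\tau$ for every $\tau>0$, that is, $x^{(k)}\to x^*$.
\end{proof}

The theorem of Bergmann, Laus, Steidl and Weinmann is a special case. To state
it, let $\TV_1$, $\TV_2^{\mathrm{hv}}$ and $\TV_2^{\mathrm d}$ denote the sums of
$d(x_S;w)$ over all stencils belonging to $w=b_1$, $b_2$ and $b_{1,1}$,
respectively.

\begin{corollary}[{\cite[Theorem~4.10]{BLSW14}}]\label{cor:blsw}
Let $f\in X$ with $d_\infty(f)<\frac\pi8$, and let
$m:=\max\{\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma\}>0$. Let the step sizes
$\lambda=\{\lambda_k\}_k$ satisfy $\sum_k\lambda_k=\infty$ and
$\sum_k\lambda_k^2<\infty$. Suppose that, for some $\varepsilon>0$ and with
$c=15$, $L=4$,
\begin{gather}
  \TV_1(f)+\TV_2^{\mathrm{hv}}(f)+\TV_2^{\mathrm d}(f)\le\frac{\varepsilon^2}m,
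  \label{eq:old1}\\
  \sqrt{\varepsilon^2+2\|\lambda\|_2^2L^2c(c+1)}+2\|\lambda\|_\infty cL<\frac\pi{16}.
  \label{eq:old2}
\end{gather}
Then the sequence $\{x^{(k)}\}_k$ of the CPPA converges to a global minimizer
of $J$.
\end{corollary}

\begin{proof}
Condition~\eqref{eq:old1} gives $J(f)\le\varepsilon^2$.
Condition~\eqref{eq:old2} gives $\lambda_k<1$ and $\varepsilon<\frac\pi{16}$,
whence $d_\infty(f)+5\varepsilon<\frac{7\pi}{16}<\frac\pi2$. Square summability
gives $\lambda_k\to0$. Thus Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Condition~\eqref{eq:old2} forces $\|\lambda\|_2<2.3\cdot10^{-3}$, whereas
Theorem~\ref{thm:main} admits, for example, $\lambda_k=\frac1{k+1}$ and
$\lambda_k=\frac1{\sqrt{k+1}}$.
\end{remark}

\begin{remark}
In the proof of \cite[Lemma~4.8]{BLSW14}, the number $L=4$ serves as a common
Lipschitz constant of the summands. It is valid for a single difference with
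coefficient one. However, a group of $P$ disjoint first order differences with
coefficient $\alpha_1$ has the Lipschitz constant $\alpha_1\sqrt{2P}$, and
by~\eqref{eq:old1} this may be arbitrarily large for nearly constant data. Our
proof uses no Lipschitz constant, so Corollary~\ref{cor:blsw} holds as stated,
with $L=4$, for every image size.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We derived the convergence theorem of~\cite{BLSW14} from the convexity of the
cyclic differences near the data and from the single
inequality~\eqref{eq:three}. Testing this inequality with the data confines the
iterates, testing it with the current iterate bounds the steps, and testing it
with the minimizer gives convergence. The argument does not depend on the length
of the cycle, and the step sizes need not be square summable.

Two restrictions remain. As in~\cite{BLSW14}, the value $J(f)$, which is a sum
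over the whole image, has to be small. Further, we assume $\lambda_k\le1$, which
excludes the initial step size $\pi$ used in the signal denoising experiment
of~\cite{BLSW14}.

\end{document}
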